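\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sfe}{\mathsf{e}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\hdr}[1]{\medskip\noindent\textbf{#1}.}

\begin{document}

\title{A Short Analysis of Online Two-Sided Capacitated Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of Capacitated Submodular Maximization}
\institute{}
\maketitle

\begin{abstract}
We revisit the assignment of randomly arriving workers to static tasks when both
sides have capacities and each task has its own monotone submodular utility. Xu
(WINE 2023) proved a competitive ratio of $(19-67/\sfe^3)/27\sim 0.580$ for
coverage utilities and of $0.436$ for general utilities with constant task
capacities, using two separate analyses that each end in a large numerical
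check. We replace both with one elementary argument: every offer that a task
accepts closes, in expectation, a $1/b$ fraction of its gap to the benchmark,
where $b$ is its capacity. The proof needs no computer, holds for every finite
horizon, and gives $0.580$ in both models. A short extension also removes the
assumption of constant capacities.
\end{abstract}

\section{Introduction}

A gig platform must decide where to send each worker before it knows who will
log in next. Budgets limit the size of each team, and time limits the number of
tasks that a worker can take. Moreover, what a worker adds to a team depends on
who is already in it. Xu~\cite{xu23} modeled these features with applications
such as the following in mind.

\hdr{Covering skills} A project needs several skills, and a second person with
the same skill adds nothing. The value of a team is then a weighted coverage
function.

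\hdr{Building diverse panels} A survey gains from every respondent, but gains
less from groups that are already well represented. The value of a panel is
monotone and submodular, and need not be a coverage function.

\medskip
Our subject is the pair of online guarantees at the center of~\cite{xu23}. We
first recall the two models.

\hdr{ONline Capacitated Submodular Maximization (ON-CSM)}
A bipartite graph $G=(I,J,E)$ joins tasks $i\in I$ to worker types $j\in J$.
Each vertex $u$ has a neighborhood $\cN_u$ and a positive integer capacity
$b_u$. In each of $T$ independent rounds, one worker arrives, of type $j$ with
probability $r_j/T>0$. The worker must be assigned at once, and for good, to at
most $b_j$ tasks in $\cN_j$. Task $i$ may receive at most $b_i$ workers overall.
It earns $g_i(S_i)$, where $S_i\subseteq\cN_i$ is the set of types it receives
and $g_i$ is a monotone submodular function with $g_i(\emptyset)=0$, given by a
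value oracle. Everything except the arrivals is known beforehand, and the goal
is to maximize $\E[\sum_i g_i(S_i)]$.

\hdr{ONline Capacitated Coverage Maximization (ON-CCM)}
This is the special case
$g_i(S)=\sum_k w_{ik}\min\big(1,\sum_{j\in S}\chi_{jk}\big)$. The input lists
the weight $w_{ik}\ge0$ of each feature $k$ for task $i$, and the indicator
$\chi_{jk}\in\{0,1\}$ that type $j$ has feature $k$.

\section{Preliminaries, Main Contributions, and Related Work}

We write $g_i(j\mid S)=g_i(S\cup\{j\})-g_i(S)$ and take $0^0=1$. A task receives
at most one worker per round, so we assume $b_i\le T$ without loss of
generality. A task with no capacity constraint has $b_i=T$.

\hdr{Competitive ratio} Let $\OPT$ be the expected utility of a clairvoyant
optimum, which sees all arrivals before assigning any of them. An algorithm is
$\rho$-competitive if its expected utility is at least $\rho\cdot\OPT$ on every
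instance.

\hdr{Connections to existing analyses}
For ON-CCM, Xu~\cite{xu23} studies a balls-and-bins process for each
task-feature pair. The proof splits into two cases, passes to integrals as
$T\to\infty$, evaluates $101$ of them in Mathematica, and treats the rest with a
Poisson tail bound. For ON-CSM, a second analysis combines swap rounding, a
comparison between the multilinear extension and the concave closure, and a
third extension of submodular functions. It ends with estimates based on Poisson
medians and modes, and a numerical check of all capacities up to $1000$.

Without task capacities, and with unit worker capacities, a short proof of the
ratio $1-1/\sfe$ is known. Kapralov, Post and
Vondr\'ak~\cite[Section~4.3]{kpv}, extending Devanur et al.~\cite{djsw}, show
that each round closes a $1/T$ fraction of the gap to the benchmark. We carry
that argument over to capacitated tasks.

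\hdr{Main Contributions} Let $\rho^*=(19-67\sfe^{-3})/27\sim0.580$.

\begin{theorem}[Section~\ref{sec:main}]\label{thm:main}
For every horizon $T$, there is a non-adaptive polynomial-time
$\rho^*$-competitive algorithm for
\textup{(a)} ON-CCM with arbitrary capacities, and for
\textup{(b)} ON-CSM with constant task capacities.
In \textup{(a)}, the ratio is at least $1-1/\sfe$ if no task has a capacity
constraint.
\end{theorem}

\noindent\textbf{Remarks on Theorem~\ref{thm:main}}.
(1) Part (a) and the last sentence are Theorem~2 of~\cite{xu23}. Part (b) is
Theorem~3 of~\cite{xu23}, with $0.436$ raised to $\rho^*$.
(2) As in~\cite{xu23}, the optimality of $1-1/\sfe$ is a known hardness result:
unless $NP=RP$, no polynomial-time algorithm is $(1-1/\sfe+\delta)$-competitive
for a fixed $\delta>0$, even with coverage utilities, no task capacities and all
$b_j=1$~\cite[Theorem~4.4]{kpv}.
(3) The remaining theorem of~\cite{xu23} concerns the offline problem and
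already has a short proof. We claim nothing new there, and record a classical
argument in Appendix~\ref{app:off} for completeness.

\begin{theorem}[Section~\ref{sec:arb}]\label{thm:arb}
For ON-CSM with arbitrary capacities, there is an adaptive
$\rho^*$-competitive algorithm whose running time is polynomial in the input
size and $T$.
\end{theorem}

Theorem~\ref{thm:arb} is a by-product and is not used for
Theorem~\ref{thm:main}.

\hdr{Main Techniques}
We measure the progress of a task per \emph{offer} instead of per round. Once
its offers are padded with dummies to have expected number $b$, each accepted
offer multiplies its expected gap by at most $1-1/b$. The capacity merely stops
this recursion after $b$ steps. All that remains is to bound
\begin{equation}\label{eq:F}
F_T(b)=\E\Big[(1-1/b)^{\min(B,b)}\Big],\qquad B\sim\Bin(T,b/T).
\end{equation}
The variance of $B$ already gives a ratio of $1/2$. For the exact constant, we
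show that the Poisson version of~\eqref{eq:F} decreases from $b=3$ on.

\hdr{Other Related Work}
The linear programs, the idea of sampling from their solutions, and the constant
$\rho^*$ with its worst case $b=3$ all come from~\cite{xu23}. A
sequel~\cite{xu24} gives parameter-dependent ratios for ON-CCM, including for a
policy with boosting and attenuation. The gap recursion goes back to Nemhauser,
Wolsey and Fisher~\cite{nwf}, and padding with dummies is familiar from the
random greedy algorithm~\cite{bfns}. We round by Madow's systematic
sampling~\cite{madow}. The convex comparison of Bernoulli and Poisson variables
is standard; see~\cite{bfgg} for its use in coverage problems. Whatever we need
of these tools is proved below.

\section{Online Capacitated Coverage and Submodular Maximization}
\label{sec:main}

\subsection{Benchmark Linear Programs and a Sampling Algorithm}

Let $P$ be the set of vectors $y\in\mathbb{R}^E$ with
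\[
0\le y_{ij}\le\min(1,r_j),\qquad
\sum_{j\in\cN_i}y_{ij}\le b_i,\qquad
\sum_{i\in\cN_j}y_{ij}\le b_jr_j .
\]
Both programs of~\cite{xu23} maximize $\sum_i v_i$ subject to $y\in P$, where
\begin{align}
v_i&=\sum_k w_{ik}\min\Big(1,\sum_{j\in\cN_i}\chi_{jk}y_{ij}\Big)
 &&\text{for ON-CCM,}\label{eq:cov}\\
v_i&=\sum_O x_{i,O}\,g_i(O),\qquad y_{ij}=\sum_{O\ni j}x_{i,O}
 &&\text{for ON-CSM.}\label{eq:conf}
\end{align}
In~\eqref{eq:conf}, the variables $x_{i,O}$ form a probability distribution on
the sets $O\subseteq\cN_i$ with $|O|\le b_i$, so the LP has polynomial size when
the $b_i$ are constant. The program with~\eqref{eq:cov} becomes a
polynomial-size LP once each minimum gets its own variable.

\begin{lemma}\label{lem:lp}
An optimal solution of either program satisfies $\sum_i v_i\ge\OPT$ and
\begin{equation}\label{eq:gap}
\sum_{j\in\cN_i}y_{ij}\,g_i(j\mid S)\ \ge\ v_i-g_i(S)
\qquad\text{for all $i\in I$ and $S\subseteq\cN_i$.}
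\end{equation}
\end{lemma}

\begin{proof}
Let $O_i$ be the random set that the clairvoyant optimum gives to task $i$, and
let $y^*_{ij}=\Pr[j\in O_i]$. Type $j$ arrives $r_j$ times in expectation, each
such arrival serves at most $b_j$ tasks, and $|O_i|\le b_i$. Hence $y^*\in P$.
Its objective value is at least $\OPT$, by the union bound in~\eqref{eq:cov} and
by taking $x_{i,O}=\Pr[O_i=O]$ in~\eqref{eq:conf}.

Under~\eqref{eq:cov}, check~\eqref{eq:gap} feature by feature. A feature covered
by $S$ contributes $0$ to the left side and at most $0$ to the right. Any other
feature $k$ contributes $w_{ik}\sum_j\chi_{jk}y_{ij}$ to the left side and at
most that to the right. Under~\eqref{eq:conf}, submodularity and monotonicity
give
\begin{equation}\label{eq:sub}
\sum_{j\in O}g_i(j\mid S)\ \ge\ g_i(S\cup O)-g_i(S)\ \ge\ g_i(O)-g_i(S),
\end{equation}
and we average over $O$ with weights $x_{i,O}$. \qed
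\end{proof}

\hdr{Algorithm 1}
\emph{Offline phase:} solve the LP to obtain $y$.
\emph{Online phase:} when a worker of type $j$ arrives, do the following.
\begin{enumerate}
\item Starting from $0$, lay half-open intervals of lengths $y_{ij}/r_j$,
$i\in\cN_j$, end to end. Draw a fresh uniform $U\in[0,1)$. \emph{Offer} the
worker to each task whose interval contains one of $U,U+1,\dots,U+b_j-1$.
\item Each task $i$ accepts the offer if it is among the first $b_i$ offers made
to $i$.
\end{enumerate}

\noindent\textbf{Remarks on Algorithm 1}.
(i) All capacities are respected. Each interval lies in $[0,b_j)$ and has length
at most $1$, so it is hit with probability equal to its length. Thus,
independently in each round, task $i$ is offered type $j$ with probability
$(r_j/T)(y_{ij}/r_j)=y_{ij}/T$.
(ii) We use nothing else about Step~1, and declining a repeated type can only
enlarge $S_i$. So the analysis also applies to the two dependent-rounding
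algorithms of~\cite{xu23} for the online models.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:key}
Algorithm~1 satisfies $\E[g_i(S_i)]\ge\big(1-F_T(b_i)\big)v_i$ for each task $i$.
\end{lemma}

\begin{lemma}\label{lem:const}
$F_T(b)\le(8+67\sfe^{-3})/27=1-\rho^*$ for all integers $1\le b\le T$.
\end{lemma}

Theorem~\ref{thm:main} follows by summing Lemma~\ref{lem:key} over the tasks and
applying Lemmas~\ref{lem:const} and~\ref{lem:lp}. For tasks with no capacity
constraint, use $F_T(T)=(1-1/T)^T\le1/\sfe$ in place of Lemma~\ref{lem:const}.
We now prove the two lemmas.

\begin{proof}[of Lemma~\ref{lem:key}]
Fix a task and drop the index $i$ from $g$, $v$, $b$ and $y$. A round brings an
offer with probability $\sum_jy_j/T\le b/T\le1$. For the analysis, place
worthless \emph{dummy} offers independently in rounds that have none, so that
this probability becomes exactly $b/T$. The number of offers is then
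$B\sim\Bin(T,b/T)$. Let $A_\ell$ be the set of real types among the first $\ell$
offers. Dummies only push real offers back in the order, so
$S_i\supseteq A_{\min(B,b)}$.

Condition on which rounds have an offer, which fixes $B$. The offers are
independent, and each has type $j$ with probability $y_j/b$. For $\ell<B$,
inequality~\eqref{eq:gap} therefore gives
\[
\E\big[v-g(A_{\ell+1})\mid A_\ell\big]
= v-g(A_\ell)-\frac1b\sum_j y_j\,g(j\mid A_\ell)
\le\Big(1-\frac1b\Big)\big(v-g(A_\ell)\big).
\]
After $\min(B,b)$ steps from $A_0=\emptyset$, the expected gap is at most
$(1-1/b)^{\min(B,b)}v$. Average over $B$ and use the monotonicity of $g$. \qed
\end{proof}

\noindent\textbf{Remark: the ratio $0.436$ does not need Lemma~\ref{lem:const}}.
Put $q=1-1/b$. Since $1-q^n\le n/b$, we have
$q^{\min(B,b)}\le q^B+q^b(B-b)^+/b$. Also $\E[q^B]=(1-1/T)^T\le1/\sfe$, and
$\E[(B-b)^+]=\frac12\E|B-b|\le\frac12\sqrt b$ because $B$ has mean $b$ and
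variance at most $b$. As $q^b$ is at most $1/\sfe$ and vanishes for $b=1$,
\[
F_T(b)\le\frac1\sfe+\frac{q^b}{2\sqrt b}
\le\frac1\sfe\Big(1+\frac1{2\sqrt2}\Big)<\frac12 .
\]
So Theorem~3 of~\cite{xu23} is fully proved at this point, with ratio $1/2$.

\begin{proof}[of Lemma~\ref{lem:const}]
Let $q=1-1/b$. The function $\phi(n)=q^{\min(n,b)}=\max(q^n,q^b)$ is convex on
the nonnegative integers, so $\phi(m+n)\ge\phi(m)+n(\phi(m+1)-\phi(m))$, with
equality for $n\in\{0,1\}$. Taking expectations over $n$ shows that $\E[\phi(B)]$
cannot decrease when a Bernoulli summand of $B$ is replaced by an independent
Poisson variable of the same mean. Replacing all $T$ summands gives
\[
F_T(b)\le F(b):=\E\big[q^{\min(N,b)}\big],\qquad N\sim\Pois(b).
\]
From the definition, and using $\sfe^2>7.38$ and $\sfe^3<20.1$,
\[
F(1)=\frac1\sfe\ <\ F(2)=\frac{1+5\sfe^{-2}}4\ <\ 0.4195\ <\
F(3)=\frac{8+67\sfe^{-3}}{27}.
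\]
It remains to show that $F(b)\ge F(b+1)$ for $b\ge3$.

View $N$ as the number of points in $[0,1]$ of a Poisson process of rate $b$,
and recall that $\E[q^{\Pois(bs)}]=\sfe^{-s}$. Let $x$ be the time of the $b$th
point, which has density $b^bx^{b-1}\sfe^{-bx}/(b-1)!$. Given $x$, the
difference $q^{\min(N,b)}-q^N$ is zero if $x>1$, and has mean
$q^b(1-\sfe^{x-1})$ otherwise. Hence
\[
F(b)-\frac1\sfe
=\frac{(b-1)^b}{(b-1)!}\int_0^1x^{b-1}\sfe^{-bx}\big(1-\sfe^{x-1}\big)\,dx
=a_b\int_0^1\omega(z)\,z^{b-1}\,dz,
\]
where we substituted $z=x\sfe^{1-x}$, which increases from $0$ to $1$, and set
\[
a_b=\frac{(b-1)^b\,\sfe^{-b}}{(b-1)!},\qquad
\omega(z)=\frac{1-\sfe^{x-1}}{1-x}\in\Big[1-\frac1\sfe,\ 1\Big].
\]
The point of the substitution is that $\omega$ does not depend on $b$ and varies
little.

By concavity, $\int_{b-1}^b\ln t\,dt\le\ln(b-\frac12)$. Exponentiating this
gives the first inequality below, and $b\ge3$ gives the second:
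\[
\frac{a_b}{a_{b+1}}=\sfe\Big(1-\frac1b\Big)^b\ \ge\ 1-\frac1{2b-1}
\ \ge\ 1-\frac4{5(b+1)}=:c .
\]
Using $\omega\ge1-1/\sfe$ for $z\le c$ and $\omega\le1$ for $z>c$, we obtain
\begin{align*}
\frac{F(b)-F(b+1)}{a_{b+1}}
&\ge\int_0^1\omega(z)(c-z)z^{b-1}\,dz\\
&\ge\int_0^1(c-z)z^{b-1}\,dz-\frac1\sfe\int_0^c(c-z)z^{b-1}\,dz
=\frac{1/5-c^{b+1}/\sfe}{b(b+1)} .
\end{align*}
This is positive, because $c^{b+1}/\sfe\le\sfe^{-9/5}<1/5$. \qed
\end{proof}

\section{ON-CSM with Arbitrary Task Capacities}\label{sec:arb}

Constant capacities were needed only to solve the LP with~\eqref{eq:conf}. We
can avoid that LP by choosing $y$ afresh in each round, so that a weighted sum
of the inequalities~\eqref{eq:gap} holds at the current sets. Put $p_i=b_i/T$
and
\[
h_i(n,m)=\E\Big[(1-1/b_i)^{\min(\Bin(n,p_i),\,m)}\Big].
\]
Then $h_i(T,b_i)=F_T(b_i)$ and $h_i(0,m)=h_i(n,0)=1$. For $n,m\ge1$,
conditioning on the first trial gives
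\begin{equation}\label{eq:rec}
h_i(n,m)=(1-p_i)\,h_i(n-1,m)+(p_i-1/T)\,h_i(n-1,m-1).
\end{equation}

\hdr{Algorithm 2}
Task $i$ starts with $S_i=\emptyset$ and $m_i=b_i$ free slots. When $n$ rounds
remain, counting the current one, do the following.
\begin{enumerate}
\item Set $\lambda_i=h_i(n-1,m_i-1)$ if $m_i\ge1$, and $\lambda_i=0$ otherwise.
Before seeing the arrival, choose $y\in P$ to maximize $\sum_i\lambda_iD_i(y)$,
where $D_i(y)=\sum_jy_{ij}\,g_i(j\mid S_i)$.
\item Offer the worker as in Step~1 of Algorithm~1. A task $i$ that gets no
offer receives a dummy with probability $(b_i-s_i)/(T-s_i)$, where
$s_i=\sum_jy_{ij}$. (If $s_i=T$, it always gets a real offer.)
\item A task with $m_i\ge1$ accepts any offer, real or dummy, and then lowers
$m_i$ by one.
\end{enumerate}

\begin{proof}[of Theorem~\ref{thm:arb}]
All capacities are respected. The weights are computed from~\eqref{eq:rec}, and
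each round solves one LP with $|E|$ variables, so the running time is as
claimed.

Take $O_i$ and $y^*\in P$ from the proof of Lemma~\ref{lem:lp}. Let
$v_i^*=\E[g_i(O_i)]$, and let $R_i=v_i^*-g_i(S_i)$ be the current gap of task
$i$. Averaging~\eqref{eq:sub} over the law of $O_i$ shows that
$D_i(y^*)\ge R_i$, whatever the current set $S_i$ is. Step~1 therefore ensures
$\sum_i\lambda_iD_i(y)\ge\sum_i\lambda_iR_i$.

Consider the potential $\Psi=\sum_ih_i(n,m_i)R_i$, and condition on the past.
Task $i$ gets an offer, real or dummy, with probability $p_i$. If $m_i\ge1$,
then by~\eqref{eq:rec} the expected value of its term after the round is
\[
(1-p_i)\,h_i(n-1,m_i)R_i+\lambda_i\Big(p_iR_i-\frac{D_i(y)}T\Big)
=h_i(n,m_i)R_i+\frac{\lambda_i}T\big(R_i-D_i(y)\big).
\]
If $m_i=0$, its term does not change and $\lambda_i=0$. Summing over $i$ shows
that $\E[\Psi]$ never increases. Comparing the end with the start, and using
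Lemma~\ref{lem:const},
\[
\OPT-\E\Big[\sum_ig_i(S_i)\Big]\le\sum_iF_T(b_i)\,v_i^*\le(1-\rho^*)\,\OPT .
\]
This is the claimed ratio. \qed
\end{proof}

Comparing each step with a sampling rule that the algorithm never computes is an
idea from~\cite{djsw,kpv}. Weights that depend on the remaining time and budget
are in the spirit of the hybrid argument of~\cite{dsa} for Adwords.

\section{Conclusions and Future Work}

Counting offers reduces both online models to the single
quantity~\eqref{eq:F}, and shows that LP sampling guarantees $\rho^*$ for all
monotone submodular utilities, just as it does for coverage. We leave two
questions. Can a polynomial-time algorithm reach $1-1/\sfe$ for all task
capacities? Is there an equally short analysis when each task has a matroid
constraint?

\appendix
\section{OFFline Capacitated Coverage Maximization (OFF-CCM)}\label{app:off}

In OFF-CCM, all workers are present from the start. We choose a set of edges,
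with at most $b_u$ at each vertex $u$, to maximize the total coverage utility.
Theorem~1 of~\cite{xu23} gives a polynomial-time $(1-1/\sfe)$-approximation. The
pipage rounding of Ageev and Sviridenko~\cite{as} gives it deterministically, as
follows.

Maximize $\sum_iv_i$, with $v_i$ as in~\eqref{eq:cov}, over all $y\in[0,1]^E$
whose sum at each vertex $u$ is at most $b_u$. This relaxes the problem. The
function
\[
M(y)=\sum_{i,k}w_{ik}\Big(1-\prod_{j\in\cN_i:\ \chi_{jk}=1}(1-y_{ij})\Big)
\]
equals the utility at integral points. It is at least $(1-1/\sfe)\sum_iv_i$,
because $1-y_{ij}\le\sfe^{-y_{ij}}$ and
$1-\sfe^{-\alpha}\ge(1-1/\sfe)\min(1,\alpha)$ for $\alpha\ge0$.

While fractional edges remain, pick a cycle of them, or a maximal path if there
is no cycle. Add $\varepsilon$ and $-\varepsilon$ alternately along it, and let
$\varepsilon$ range over the interval that keeps $y$ in $[0,1]^E$. The vector
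stays feasible: sums at inner vertices do not change, and an end of the path has
an integer capacity and only one fractional edge. At any task at most two edges
change, and two changing edges move in opposite directions. So each product is
concave in $\varepsilon$, and $M$ is convex in $\varepsilon$. Moving to the
better end of the interval thus makes another edge integral without lowering
$M$. After at most $|E|$ moves, $y$ is the required allocation.

The case of a single task contains Maximum Coverage, which is NP-hard to
approximate within $1-1/\sfe+\delta$ for every fixed $\delta>0$~\cite{feige}.
Hence the ratio is optimal unless $P=NP$.

\end{document}
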